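# Beyond Prefixes: Sharp Limits on Phrase Coverage in Embarrassingly Parallel Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic sampling lets $N$ workers, each making one model call per token and never communicating, cover every likely prefix of a language model. We determine how much of this benefit any such decoder can guarantee later in the sequence. Consider an $n$-token phrase whose tokens, at a given position, each have conditional probability at least $1/k$ whatever text precedes the phrase. Let $\lambda=N/k^n$. For fixed $n$ and $k,\lambda\to\infty$, the optimal worst-case probability that all samples miss the phrase is $\exp(-(\zeta(n+1)+o(1))\lambda)$, where $\zeta$ is the Riemann zeta function. Independent sampling gives $\exp(-(1+o(1))\lambda)$. When the token probabilities equal $1/k$, the optimal worst-case variance of the phrase count among unbiased decoders is, in the same limit, $1-2^{-n}$ times that of independent sampling. For single tokens we determine the optimal miss probability within a factor $\sqrt2$ for every $N$ and every integer $k\ge2$. The coverage lower bound allows biased decoders and codes of any dimension. The matching decoders are unbiased.

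## 1 Introduction

Reranking, self-consistency and reinforcement learning all draw many samples from one language model, and all benefit when the samples are spread out. Arithmetic sampling (Vilnis et al., 2023) spreads them without synchronization or bias. It represents each prefix by a subinterval of $[0,1]$ and gives the workers evenly spaced code points. With spacing $1/N$, every prefix of probability at least $1/N$ is generated.

Many quantities of interest are not about prefixes. BLEU and $n$-gram diversity count phrases throughout the output, and a final answer follows a long chain of reasoning. By then the workers hold different contexts, and none knows the next-token distributions of the others. Vilnis et al. propose multi-dimensional codes as a direction for future work. We ask how much any code could achieve.

The answer is a constant factor that depends on the phrase length. The table gives the best worst-case guarantees relative to independent sampling, for the phrases and the limit described in the abstract.

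| Phrase length | Gain in miss exponent | Samples saved | Variance ratio |
|---|---|---|---|
| 1 | $\pi^2/6\approx1.645$ | 39% | 1/2 |
| 2 | $\zeta(3)\approx1.202$ | 17% | 3/4 |
| 3 | $\zeta(4)\approx1.082$ | 8% | 7/8 |
| 4 | $\zeta(5)\approx1.037$ | 4% | 15/16 |

We prove that these gains cannot be exceeded (Section 4), and we construct unbiased decoders that attain them (Section 5). Arithmetic sampling itself guarantees no gain for such phrases (Section 3.2). All of these are worst-case statements, so larger gains on particular models remain possible.

## 2 Related Work

Our results connect parallel decoding, negatively dependent sampling, and selection without communication.

Parashar et al. (2024) apply arithmetic sampling to multi-sample inference, and Sato (2026) improves its vocabulary order. Li et al. (2026) use lattice, stratified and token-level Sobol codes for test-time scaling. They compare against the ceiling $\min(1,Np)$ on the probability that unbiased samples hit an event of probability $p$. That ceiling allows the miss probability to vanish once $Np\ge1$. Our lower bound uses the absence of communication and is positive for every $N$.

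Running the Gumbel-max trick with noise that is negatively coupled across samples, separately for each category, appears in CARMS (Dimitriev & Zhou, 2021). There all samples share one distribution. We use this device with Latin hypercubes (McKay et al., 1979) and randomized polynomial orthogonal arrays (Bush, 1952; Owen, 1992). What we add are the guarantees under differing contexts, the constructions for phrases, and the proof of optimality. Suresh et al. (2022) use stratified randomness among non-communicating clients for scalar quantization.

In correlated sampling, players with private distributions try to agree (Bavarian et al., 2020; Daliri et al., 2024). Our workers have the opposite aim. The basic inequality in our lower bound is the necessary condition in Border's (1991) theorem on auctions, used in majorization form as in Hart & Reny (2015). Blanc & Charikar (2021) combine a similar constraint on win probabilities with negative association in online correlated selection, where a single selector sees the sets in sequence.

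## 3 Background

### 3.1 Parallel Decoders

A model $P$ over a finite vocabulary $V$ assigns a distribution $P(\cdot\mid y)$ to every prefix $y$ of length less than $L$.

**Definition 1 (Parallel decoder).** A parallel decoder has $N$ workers and a shared random variable $\omega$ whose law does not depend on $P$. Worker $i$ generates $X^i\in V^L$ from left to right. Its token $X^i_t$ is a function of $i$, $\omega$, and the distributions $P(\cdot\mid X^i_{<r})$ for $r\le t$. The decoder is *unbiased* if each $X^i$ has law $P$, for every $P$.

This is the cost model of arithmetic sampling: one model call per token per worker, and no messages. The variable $\omega$ may contain codes of any dimension, as well as private randomness.

### 3.2 Phrases

**Definition 2 (Plausible phrase).** Let $k\ge2$ be an integer. A phrase is a string $x\in V^n$ together with an offset $0\le s\le L-n$. It is *$k$-plausible* if
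$$P(x_t\mid y\,x_{<t})\ge 1/k\qquad\text{for all } y\in V^s \text{ and } t\le n.$$
It is *exactly* $k$-plausible if equality always holds, and *aligned* if $n$ divides $s$. We write $K$ for the number of workers that emit $x$ at positions $s+1,\dots,s+n$.

The decoder may know $N,k,n,V$ and $L$, but it is not told the phrase. Define
$$M_n(N,k)=\sup_{V,L}\ \inf_{\text{decoders}}\ \sup_{P,s,x}\ \Pr[K=0],$$
where the inner supremum is over $k$-plausible phrases. Define $S_n(N,k)$ in the same way using $\operatorname{Var}K$, unbiased decoders, and exactly $k$-plausible phrases.

Throughout, $\lambda=Nk^{-n}$. On an exactly plausible phrase, independent sampling has miss probability $(1-k^{-n})^N$ and variance $\lambda(1-k^{-n})$.

**Example.** Let the first token be uniform on $N+1$ symbols and the second uniform on $k$ fixed symbols. The codes $i/(N+1)+b \bmod 1$ of Vilnis et al. all rescale to the same number after one step. All workers therefore emit the same second token, and each of the $k$ symbols is missed with probability $1-1/k$, however large $N$ is.

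A better point set can remove this resonance, but it does not give a worst-case gain. Suppose the first token is drawn by inverse CDF from almost surely distinct codes. Suppose the second is drawn by inverse CDF, in a fixed vocabulary order, at a point that does not depend on the second-step distributions.

Make the first token uniform on a very large set, so that the workers separate with probability close to one. After each first token, offer $k$ equally likely tokens, among which a fixed target has an independent uniform rank. Separated workers then hit the target independently. So the worst-case miss probability is at least $(1-1/k)^N$.

### 3.3 Negative Association

A family of random variables is *negatively associated* (NA) if nondecreasing functions of two disjoint subfamilies always have nonpositive covariance. We use the following facts from Joag-Dev & Proschan (1983).

- A uniformly random permutation of a fixed list is NA. So are subfamilies of NA families and unions of independent NA families.
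- Functions of disjoint subfamilies of an NA family, all monotone in the same direction, are NA. If they are nonnegative, the expectation of their product is at most the product of their expectations.

## 4 Lower Bound

Put $\kappa=k-1$ and $\Phi(u)=(u_1\cdots u_n)^\kappa$ for $u\in[0,1]^n$. For $U$ uniform on $[0,1]^n$, define
$$\Psi_n(k)=\mathbb E\big[-\log(1-\Phi(U))\big]=\sum_{m\ge1}\frac1{m(1+m\kappa)^n}.$$
Since $m\kappa\le 1+m\kappa\le mk$,
$$\zeta(n+1)\,k^{-n}\le\Psi_n(k)\le\zeta(n+1)\,(k-1)^{-n}.\tag{1}$$

### 4.1 Constructing the hard model

Let $V=\{1,\dots,v\}$ and draw a hidden string $g\in V^L$ uniformly. Independently for each prefix $y$, let $A_y$ be a uniformly random $k$-subset of $V$ containing $g_{|y|+1}$. Let $P(\cdot\mid y)$ be uniform on $A_y$.

Every window of $g$ is exactly $k$-plausible. However, a worker sees only one set per position, and the hidden token is equally likely to be any element of that set.

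### 4.2 What one worker can do

Workers can divide the labor only by favoring different tokens. The next statement shows that no rule is more specialized than a fixed priority order.

**Proposition 1 (Border's inequality).** Let $A$ be a uniform $k$-subset of $V$ and $G$ a uniform element of $A$. A rule outputs a token $b$ using $A$ and randomness independent of $(A,G)$. Let $\varphi(a)=\Pr[b=a\mid G=a]$. Then for every nondecreasing convex $h$,
$$\mathbb E\,h(\varphi(G))\le \mathbb E\,h(W^\kappa),$$
where $W$ is uniform on $\{1/v,2/v,\dots,1\}$.

*Proof.* For $T\subseteq V$,
$$\frac1v\sum_{a\in T}\varphi(a)=\Pr[b=G\in T]=\frac1k\Pr[b\in A\cap T]\le\frac1k\Pr[A\cap T\ne\emptyset].$$
The right side depends only on $|T|$. Equality holds when $b=\max A$ and $T$ consists of the largest tokens. That rule has
$$\varphi^*(a)=\binom{a-1}{\kappa}\Big/\binom{v-1}{\kappa}\le(a/v)^\kappa .$$
So for each $j$, the $j$ largest values of $\varphi$ sum to at most the $j$ largest values of $\varphi^*$. By the Tomić–Weyl inequality (Marshall et al., 2011), this implies $\sum_a h(\varphi(a))\le\sum_a h(\varphi^*(a))$. ∎

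### 4.3 Coverage and variance

**Proposition 2 (Lower bound).** For all $N,n\ge1$ and $k\ge2$,
$$M_n(N,k)\ge e^{-N\Psi_n(k)},\qquad S_n(N,k)\ge N\big(k^{-n}-(2k-1)^{-n}\big).$$
More precisely, let $0<\delta\le1/(8N)$, $|V|\ge nk/\delta^2$ and $L\ge n\lceil\delta^{-3}\rceil$. For every parallel decoder there are a model and an aligned, exactly $k$-plausible phrase with
$$\Pr[K=0]\ge(1-\delta)(1-4N\delta)\exp\Big(-\frac{N(\Psi_n(k)+\delta)}{1-4N\delta}\Big).\tag{2}$$
For every unbiased parallel decoder there are such a model and phrase with
$$\operatorname{Var}K\ge N\big(k^{-n}-(2k-1)^{-n}\big)-2N\delta^2-N^3\delta^3.\tag{3}$$

The proof is in Appendix A. Workers that share a prefix can coordinate by splitting up, but they can split at most $N-1$ times in total. In a typical window, therefore, each group acts as a single worker. Different groups are conditionally independent, and Proposition 1 limits each of them.

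## 5 Method

The lower bound suggests giving each worker a priority for every token and spreading these priorities evenly across workers.

### 5.1 Racing with shared codes

**Definition 3 (Race decoder).** At each step, a worker with prefix $y$ obtains from $\omega$ a code $U_a$ for each token $a$. Given the worker's past, these codes are independent and uniform on $(0,1)$. The worker emits the token of positive probability that maximizes $U_a^{1/P(a\mid y)}$.

This is the Gumbel-max trick, so every race decoder is unbiased. It remains to choose the dependence between workers.

Fix a $k$-plausible phrase. Let $U^i_{t,a}$ be the code that worker $i$ would use for token $a$ at position $s+t$ after emitting $x_{<t}$. We call $u^i=(U^i_{t,x_t})_{t\le n}$ its *target code*. For $b\ne x_t$, we call $(U^i_{t,b})_i$ a *rival vector*. Let $\mathcal F$ be generated by all the workers' length-$s$ prefixes and target codes.

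Write $P_{i,t}=P(\cdot\mid X^i_{\le s}\,x_{<t})$. Almost surely, worker $i$ emits the phrase if and only if
$$U^i_{t,b}<c^i_{t,b}:=(u^i_t)^{P_{i,t}(b)/P_{i,t}(x_t)}\qquad\text{for all }t\le n,\ b\ne x_t.\tag{4}$$
In all our constructions, given $\mathcal F$, the rival vectors are independent and have uniform coordinates. For each $t$, the exponents in (4) sum to at most $\kappa$. So the conditional probability that worker $i$ emits the phrase is
$$\pi_i=\prod_{t,b}c^i_{t,b}\ge\Phi(u^i),\tag{5}$$
with equality for exactly plausible phrases.

Divide $[0,1]^n$ into $q^n$ equal cubes. A *jittered grid* consists of one independent uniform point in each cube. Write $\Phi_Q$ for the mean of $\Phi$ on a cube $Q$.

**Proposition 3.** Suppose that, given $\mathcal F$, the rival vectors are independent, and each is NA with uniform coordinates. Then
$$\Pr[K=0\mid\mathcal F]\le\prod_i(1-\Phi(u^i)).$$
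If the target codes also form a jittered grid, then $\Pr[K=0]\le\prod_Q(1-\Phi_Q)$. If in addition the phrase is exactly plausible, then $\operatorname{Var}K\le\sum_Q\Phi_Q(1-\Phi_Q)$.

*Proof.* By (4), the workers' failure indicators are nondecreasing functions of disjoint sets of rival codes. They are therefore NA given $\mathcal F$, and (5) gives the first claim. Taking expectations gives the second. Conditional covariances are nonpositive, so in the exact case
$$\operatorname{Var}K\le\mathbb E\sum_i\Phi(u^i)(1-\Phi(u^i))+\operatorname{Var}\sum_i\Phi(u^i)=\sum_Q(\Phi_Q-\Phi_Q^2).\qquad∎$$

### 5.2 Nested codes

Consider a set of workers whose size is divisible by $q$. To draw a *balanced vector* on it, assign labels $J^i\in\{1,\dots,q\}$ uniformly at random, using each label equally often. Then put $U^i=(J^i-1+\xi^i)/q$, with independent uniform $\xi^i\in(0,1)$. This vector is NA and has uniform coordinates.

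Let $q=\lfloor N^{1/n}\rfloor$. We couple $q^n$ workers and let the others sample independently. Cut the positions into blocks of length $n$, with fresh randomness in each block.

Within a block, start from the partition $\Pi_\emptyset$ that puts all $q^n$ workers in one class. For every string $y$ of length less than $n$ and every token $a$:

1. Draw an independent balanced vector on each class of $\Pi_y$. A worker that has emitted $y$ in this block uses its coordinate as its code for $a$.
2. Split each class of $\Pi_y$ according to these labels, and call the result $\Pi_{ya}$.

The partitions depend only on $\omega$, so each worker can compute them without messages or model calls.

Along an aligned phrase, each class splits into $q$ equal parts at each step. The target codes therefore form a jittered grid. Given $\mathcal F$, the rival vectors consist of independent balanced vectors, so Proposition 3 applies. This decoder does not depend on $k$.

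For $n=1$ every phrase is aligned, and the codes at each position form a Latin hypercube in $[0,1]^V$.

**Proposition 4 (Single tokens).** For every $N\ge1$ and $k\ge2$,
$$e^{-N\Psi_1(k)}\le M_1(N,k)\le\sqrt2\,e^{-N\Psi_1(k)},$$
$$0\le S_1(N,k)-N\Big(\frac1k-\frac1{2k-1}\Big)\le\frac14 .$$
The nested decoder satisfies both upper bounds.

For instance, $\Psi_1(2)=1$. Independent sampling can miss a 2-plausible token with probability $2^{-N}$. The best parallel decoder has worst-case miss probability between $e^{-N}$ and $\sqrt2\,e^{-N}$.

**Proposition 5 (Aligned phrases).** Fix $n$ and let $\lambda\to\infty$. Uniformly over $k\ge2$, models, and aligned $k$-plausible phrases, the nested decoder has
$$\Pr[K=0]\le e^{-(1-o(1))N\Psi_n(k)}.$$
If the phrase is exactly plausible, it also has
$$\operatorname{Var}K\le(1+o(1))\,N\big(k^{-n}-(2k-1)^{-n}\big).$$

Thus, for aligned phrases, the exponent and the variance in Proposition 2 are asymptotically sharp at every $k$. Propositions 4 and 5 are proved in Appendix B.

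### 5.3 Polynomial codes

To handle all offsets at once, every window of $n$ positions must produce a grid. Let $q\ge n$ be prime. Fix disjoint sets $Z_0,\dots,Z_{n-1}\subseteq\mathbb F_q$, each of size $\lfloor q/n\rfloor$. A *team* has $q^n$ workers, indexed by the polynomials $f$ over $\mathbb F_q$ of degree less than $n$.

Independently for each position $r$ and token $a$, draw a uniform point $z_{r,a}\in Z_{r\bmod n}$ and a uniform bijection $\sigma_{r,a}:\mathbb F_q\to\{1,\dots,q\}$. With independent uniform $\xi^f_{r,a}\in(0,1)$, worker $f$ uses the code
$$\frac{\sigma_{r,a}(f(z_{r,a}))-1+\xi^f_{r,a}}q .$$

Any phrase involves $n$ distinct evaluation points. By interpolation, its target codes form a jittered grid. The rival vectors need not be NA, because two polynomials can agree at an evaluation point. Appendix C shows that this effect vanishes for large $k$ when we use many independent teams with $q$ proportional to $k$.

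**Proposition 6 (All offsets).** Fix $n\ge1$. As $k\to\infty$ and $\lambda\to\infty$, at any relative rate,
$$M_n(N,k)=\exp\big(-(\zeta(n+1)+o(1))\lambda\big),\qquad S_n(N,k)=(1-2^{-n}+o(1))\,\lambda .$$
Unbiased decoders made of polynomial teams attain both values simultaneously.

### 5.4 The role of the cost model

The lower bound depends on Definition 1. For $n=1$ and $N\ge k$, one broadcast per token brings the miss probability to zero. Worker 1 announces its at most $k$ tokens of probability at least $1/k$, and the first $k$ workers share them out. A second model call per token would serve equally well, since each worker could then simulate worker 1.

The race decoders do not retain the deterministic prefix guarantee of arithmetic sampling. However, our bounds hold conditionally on the earlier text. One can therefore run arithmetic sampling up to a chosen position and switch to racing there.

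## 6 Conclusion and Future Work

For phrases that are plausible in every context, parallel decoders can beat independent sampling at every position. For rare tokens and large $\lambda$, the best guaranteed gain is a factor $\zeta(n+1)$ in the miss exponent. For exactly plausible phrases, the best unbiased variance ratio is $1-2^{-n}$. No code of any dimension does better within the cost model of arithmetic sampling.

For fixed $k$ and $n\ge2$, we do not know whether the exponent $\Psi_n(k)$ can be attained at all offsets simultaneously. We have also not tested the race decoders on trained models.

## References

- Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R. L., and Sudan, M. Optimality of correlated sampling strategies. *Theory of Computing*, 2020.
- Blanc, G. and Charikar, M. Multiway online correlated selection. arXiv:2106.05579, 2021.
- Border, K. C. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.
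- Bush, K. A. Orthogonal arrays of index unity. *Annals of Mathematical Statistics*, 1952.
- Daliri, M., Musco, C., and Suresh, A. T. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.
- Dimitriev, A. and Zhou, M. CARMS: Categorical-antithetic-REINFORCE multi-sample gradient estimator. *NeurIPS*, 2021.
- Hart, S. and Reny, P. J. Implementation of reduced form mechanisms: a simple approach and a new characterization. *Economic Theory Bulletin*, 2015.
- Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Annals of Statistics*, 1983.
- Li, M. Y., Zhan, A., Gandhi, K., Goodman, N. D., and Fox, E. B. QuasiMoTTo: Quasi-Monte Carlo test-time scaling. arXiv:2607.01179, 2026.
- Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- McKay, M. D., Beckman, R. J., and Conover, W. J. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 1979.
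- Owen, A. B. Orthogonal arrays for computer experiments, integration and visualization. *Statistica Sinica*, 1992.
- Parashar, A., Singh, A. V., Amballa, A., Lai, J., and Rozonoyer, B. Quasi-random multi-sample inference for large language models. arXiv:2411.06251, 2024.
- Sato, R. Improving the diversity of LLM outputs without a trade-off. arXiv:2609.33038, 2026.
- Suresh, A. T., Sun, Z., Ro, J., and Yu, F. Correlated quantization for distributed mean estimation and optimization. *ICML*, 2022.
- Vilnis, L., Zemlyanskiy, Y., Murray, P., Passos, A., and Sanghai, S. Arithmetic sampling: parallel diverse decoding for large language models. *ICML*, 2023. arXiv:2210.15458.

# Appendix

## A Proof of the lower bound

We prove Proposition 2 using the random model of Section 4.1. Probabilities include both the model and $\omega$. It suffices to prove (2) and (3) on average over the model, for one fixed offset.

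**Choosing a window.** Let $D_s$ be the number of distinct length-$s$ prefixes among the workers. It is nondecreasing in $s$ and at most $N$. There are at least $\delta^{-3}$ disjoint aligned windows, so some multiple $s$ of $n$ satisfies
$$\mathbb E[D_{s+n}-D_s]\le N\delta^3.\tag{6}$$
Take $x=g_{s+1}\cdots g_{s+n}$. Let $H$ consist of $\omega$ and all sets $A_y$ with $|y|<s$. Then $x$ is uniform and independent of $H$.

Group the workers by their length-$s$ prefixes, which $H$ determines. Let group $j$ have size $N_j$, and call its lowest-numbered member the leader. Given $(H,x)$, let $\varphi_j$ be the probability that the leader emits $x$. Let $\beta_j$ be the probability that the group splits during the window. By (6),
$$\mathbb E\sum_j\beta_j\le N\delta^3 .$$

Different groups consult disjoint collections of sets during the window, so they are independent given $(H,x)$. A group misses whenever its leader misses and the group does not split. Hence
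$$\Pr[K=0\mid H,x]\ge\prod_j(1-\varphi_j-\beta_j)_+ .\tag{7}$$

**Bounding one leader.** Fix $H$ and $j$. Factor $\varphi_j=\prod_{t\le n}\varphi^{(t)}(x_{\le t})$. Here $\varphi^{(t)}$ is the probability that the leader emits $x_t$, given the hidden tokens $x_{\le t}$ and given that it has emitted $x_{<t}$. Set the factor to zero if this conditioning event is null.

Condition on $x_{<t}$ and on the leader having emitted it. The leader's next set and the next hidden token then have the joint law in Proposition 1. They are independent of the sets it saw earlier, which act as the rule's randomness. So Proposition 1 applies to $x_t\mapsto\varphi^{(t)}(x_{\le t})$.

Apply it for $t=n,n-1,\dots,1$ in turn. This is valid because nondecreasing convex functions remain so under nonnegative rescaling of the argument and under averaging. With independent copies $W_t$ of $W$, we get
$$\mathbb E[h(\varphi_j)\mid H]\le\mathbb E\,h\big((W_1\cdots W_n)^\kappa\big).$$
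Couple $W_t=\lceil vU_t\rceil/v$. The argument of $h$ then differs from $\Phi(U)$ by at most $n\kappa/v\le\delta^2$. So for every nondecreasing convex $C$-Lipschitz function $h$ on $[0,1]$,
$$\mathbb E[h(\varphi_j)\mid H]\le\mathbb E\,h(\Phi(U))+C\delta^2.\tag{8}$$

**Coverage.** Apply (8) to $h(u)=(u-1+2\delta)_+/\delta$. Since $\Phi(U)\le U_1$, this gives $\Pr[\varphi_j>1-\delta\mid H]\le3\delta$.

Let $\mathcal E$ be the event that every $\varphi_j\le1-\delta$ and that $\sum_j\beta_j\le\delta^2$. A union bound and Markov's inequality give $\Pr[\mathcal E]\ge1-4N\delta$. On $\mathcal E$, the product in (7) is at least
$$\prod_j(1-\varphi_j)(1-\beta_j/\delta)\ge(1-\delta)\prod_j(1-\varphi_j).$$

Now let $h$ equal $-\log(1-u)$ on $[0,1-\delta]$, continued by its tangent line. This function is nondecreasing, convex, $(1/\delta)$-Lipschitz, and at most $-\log(1-u)$. Put $Y=\sum_jh(\varphi_j)\ge0$. By (8), $\mathbb EY\le N(\Psi_n(k)+\delta)$. Jensen's inequality, conditional on $\mathcal E$, gives
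$$\Pr[K=0]\ge(1-\delta)\,\mathbb E[e^{-Y}\mathbf 1_{\mathcal E}]\ge(1-\delta)\Pr[\mathcal E]\exp\big(-\mathbb EY/\Pr[\mathcal E]\big).$$
This proves (2).

**Variance.** An unbiased decoder has $\mathbb E[K\mid P]=\lambda$. Its variance averaged over models is therefore $\mathbb E(K-\lambda)^2$. It also almost surely picks from the offered set, so $\mathbb E[\varphi_j\mid H]=k^{-n}$. By (8),
$$\mathbb E[\varphi_j^2\mid H]\le(2k-1)^{-n}+2\delta^2 .$$

Let $K'$ be the total size of the groups whose leaders emit $x$. Then $K=K'$ unless some group splits, which has probability at most $N\delta^3$ by (6). Therefore
$$\mathbb E(K-\lambda)^2\ge\mathbb E\operatorname{Var}(K'\mid H,x)-N^3\delta^3=\mathbb E\sum_jN_j^2\varphi_j(1-\varphi_j)-N^3\delta^3.$$
Using $N_j^2\ge N_j$ and $\sum_jN_j=N$ gives (3). Letting $\delta\to0$ gives the bounds on $M_n$ and $S_n$. ∎

## B Analysis of nested codes

*Proof of Proposition 4.* The lower bounds come from Proposition 2. For the upper bounds we apply Proposition 3 with $q=N$.

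Let $\psi(w)=1-(1-w)^\kappa$, and let $T_j$ be uniform on $((j-1)/N,\,j/N]$. The miss probability is at most $\mu=\prod_j\mathbb E\psi(T_j)$. Also $-N\Psi_1(k)=\sum_j\mathbb E\log\psi(T_j)$. Thus
$$\log\mu+N\Psi_1(k)=-\sum_j\mathbb E\log Y_j,\qquad Y_j=\frac{\psi(T_j)}{\mathbb E\psi(T_j)}.$$

We compare $Y_j$ with $R_j=T_j/\mathbb ET_j$ by a standard single-crossing argument. The function $\psi$ is increasing and concave with $\psi(0)=0$, so $R_j/Y_j$ is nondecreasing in $T_j$. Both variables have mean one. Hence $R_j-Y_j$ is nonpositive below some point and nonnegative above it. Let $y^*>0$ be the value of $Y_j$ at that point. Since $Y_j$ increases with $T_j$,
$$\mathbb E\log\frac{R_j}{Y_j}\le\mathbb E\frac{R_j-Y_j}{Y_j}\le\frac{\mathbb E[R_j-Y_j]}{y^*}=0.$$
It follows that
$$\mu\,e^{N\Psi_1(k)}\le\exp\Big(-\sum_j\mathbb E\log R_j\Big)=e^N\prod_{j=1}^N\frac{j-1/2}N=\frac{e^N(2N)!}{4^NN^NN!}\le\sqrt2 .$$
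The last step holds because $m!/(\sqrt m\,(m/e)^m)$ decreases in $m$.

The variance bound of Proposition 3 equals $N(1/k-1/(2k-1))$ plus the sum of the variances of $\Phi$ on the $N$ intervals. Each such variance is at most a quarter of the squared range of $\Phi$ on its interval. The ranges sum to one, so the total is at most $1/4$. ∎

The remaining proofs use a grid estimate. Choose any one point in each of the $q^n$ cubes. For real $m>0$, comparing each one-dimensional sum with its integral gives
$$\Big(\frac q{1+m\kappa}-1\Big)_+^n\le\sum_{\text{points }u}\Phi(u)^m\le\Big(\frac q{1+m\kappa}+1\Big)^n.\tag{9}$$
The same bounds hold for $\sum_Q\Phi_Q^m$, because $\Phi$ attains its mean on each cube. Expanding the logarithm, and using $\sum_Q\Phi_Q=(q/k)^n$, we obtain
$$-\log\prod_u(1-\Phi(u))\ge\sum_{m\ge1}\frac1m\Big(\frac q{1+m\kappa}-1\Big)_+^n,\tag{10}$$
$$\sum_Q\Phi_Q(1-\Phi_Q)\le\Big(\frac qk\Big)^n-\Big(\frac q{2k-1}-1\Big)_+^n.\tag{11}$$

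*Proof of Proposition 5.* As $\lambda\to\infty$, we have $q/k\to\infty$ and $q^n/N\to1$, uniformly in $k$.

Fix $m_0$. Each of the first $m_0$ terms of (10) is $1-o(1)$ times the corresponding term of $N\Psi_n(k)$. Since $1+m\kappa\ge mk/2$, the remaining terms of $\Psi_n(k)$ sum to at most $2^nk^{-n}/m_0\le2^n\Psi_n(k)/m_0$. As $m_0$ is arbitrary, Proposition 3 gives the coverage bound.

The independent workers add at most $(N-q^n)k^{-n}$ to the variance. With (11), the total is at most $\lambda-(1-o(1))N(2k-1)^{-n}$. The claim follows because $N(k^{-n}-(2k-1)^{-n})\ge\lambda/3$. ∎

## C Analysis of polynomial codes

*Proof of Proposition 6.* The lower bounds follow from Proposition 2 and (1).

For the upper bounds, fix $B>2$ and let $q$ be the least prime with $q\ge Bk$. By the prime number theorem, $q/k\to B$. Two distinct polynomials agree at a random evaluation point with probability at most
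$$\eta=\frac{n-1}{\lfloor q/n\rfloor}\to0 .$$
We take $k$ large enough that $\eta\le1$, and first study one team. All estimates are uniform over models and phrases.

**Coverage of one team.** Condition on $\mathcal F$ and fix $0<\gamma<1/2$. Let $\mathcal R=\{f:\Phi(u^f)\ge\gamma\}$. By (9), $|\mathcal R|\le(q/k+1)^n/\gamma$, which stays bounded as $k\to\infty$. By (5), each $f\in\mathcal R$ satisfies
$$\sum_{t,b}(1-c^f_{t,b})\le-\log\pi_f\le\log(1/\gamma).$$

Call $f\in\mathcal R$ *crowded* at a rival $(t,b)$ if another member of $\mathcal R$ agrees with it at $z_{s+t,b}$. This has probability at most $|\mathcal R|\eta$. For the analysis, replace each crowded code by a fresh uniform variable.

Given the evaluation point, the old and new codes are both uniform. A replacement therefore changes the comparison in (4) with probability at most $2(1-c^f_{t,b})$. So the probability that any comparison changes is at most $2|\mathcal R|^2\eta\log(1/\gamma)=o(1)$.

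Now condition on all the rivals' evaluation points as well. The uncrowded members of $\mathcal R$ use distinct entries of a random permutation. The modified rival vectors on $\mathcal R$ are therefore independent and NA, with uniform coordinates. Proposition 3, applied to these workers, gives
$$\Pr[\text{team misses}\mid\mathcal F]\le\prod_{f\in\mathcal R}(1-\Phi(u^f))+o(1).$$

The omitted workers contribute little. By (9) with $m=1/2$,
$$\sum_{f\notin\mathcal R}-\log(1-\Phi(u^f))\le2\sqrt\gamma\sum_f\Phi(u^f)^{1/2}\le2\sqrt\gamma\,(2q/k+1)^n.$$
Combine this with (10), let $k\to\infty$, and then let $\gamma\to0$. The worst-case miss probability of one team has limit superior at most $\exp(-B^n\zeta_B)$, where
$$\zeta_B=\sum_{m\ge1}\frac1m\Big(\frac1m-\frac1B\Big)_+^n.$$

**Variance of one team.** Let the phrase be exactly plausible. Condition on $\mathcal F$, and fix two workers $f\ne f'$ and one rival, with thresholds $c$ and $c'$.

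If the polynomials differ at the evaluation point, both workers pass (4) with probability at most $cc'$, by negative association. Otherwise the probability is at most $\min(c,c')\le\sqrt{cc'}$. Overall it is at most $cc'(1-\eta+\eta y)$, where $y=(cc')^{-1/2}\ge1$.

For $y,y'\ge1$ we have
$$(1-\eta+\eta y)(1-\eta+\eta y')\le1-\eta+\eta yy',$$
since the difference is $\eta(1-\eta)(y-1)(y'-1)$. Multiplying over the independent rivals, both workers emit the phrase with probability at most $\pi_f\pi_{f'}+\eta\sqrt{\pi_f\pi_{f'}}$.

By (9), the conditional covariances sum to at most $\eta(2q/k+1)^{2n}=o(1)$. Add this term to the variance computation in Proposition 3 and apply (11). The team's count has variance at most $B^n-(B/2-1)^n+o(1)$.

**Combining teams.** Use $\lfloor N/q^n\rfloor=(1+o(1))\lambda/B^n$ independent teams. The remaining workers sample independently and add at most $(q/k)^n=o(\lambda)$ to the variance. Miss probabilities multiply across teams and variances add, so
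$$\Pr[K=0]\le e^{-(\zeta_B-o(1))\lambda},\qquad \operatorname{Var}K\le\Big(1-\Big(\frac12-\frac1B\Big)^n+o(1)\Big)\lambda .$$
By monotone convergence, $\zeta_B\to\zeta(n+1)$ as $B\to\infty$. Letting $B$ grow sufficiently slowly with $\min(k,\lambda)$ proves both upper bounds. ∎
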